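# On the Data Efficiency of Uncertainty Sampling with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For logistic regression, a two-stage form of uncertainty sampling saves a factor of order $1/\mathrm{Err}$ in labels, where $\mathrm{Err}$ is the limiting error. Mussmann and Liang, who proved this, expected the same of the support vector machine (SVM). We ask for the learning curve of an SVM that is retrained after every query, and find that the expectation fails by a polynomial factor. On their two-Gaussian example, with queries on the current boundary and a fixed, sufficiently large ridge penalty, the excess error after $n$ labels is $n^{-2/3+o(1)}$ with high probability. Random sampling achieves order $1/n$. For a penalty $n^\ell$ we find the exact exponent, a self-similar staircase between $1/2$ and $2/3$. With a seed of $k$ labels, every budget between $k^{1+\gamma}$ and $k^{2-\gamma}$ merely halves the excess error of the seed. A weaker polynomial slowdown holds for finite pools and general distributions.

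## 1 Introduction

One of the best known active learning methods trains an SVM, labels the point nearest its hyperplane, and repeats (Campbell et al., 2000; Schohn & Cohn, 2000; Tong & Koller, 2001). Mussmann & Liang (2018a) studied the logistic counterpart. For a two-stage variant on symmetric product distributions, they proved that the asymptotic data efficiency lies between $1/(4\,\mathrm{Err})$ and $1/(2\,\mathrm{Err})$. They suggested that the inverse relationship probably extends to the hinge loss.

Their argument uses the fact that the logistic loss has its greatest curvature at the decision boundary. The hinge loss has none there. Where, then, does an actively trained SVM get its curvature, and how fast does it learn?

We show that the curvature comes from old queries. The weight vector slowly grows, and the shrinking margin eventually reaches points that were chosen when the classifier was much worse. After $n$ labels, only about the first $\sqrt n$ queries have been reached. This delay produces the rate $n^{-2/3}$, so the data efficiency tends to zero however small $\mathrm{Err}$ is. The effect occurs in every fixed dimension $d\ge2$, on data for which the passive SVM converges to the Bayes classifier at the usual rate.

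Section 3 gives the exponent (Theorem 3.1), an exact plateau for large seeds (Theorem 3.2), and a lower bound for the unmodified pool-based algorithm (Theorem 3.3). All proofs are in the appendix.

## 2 Setup

Inputs are $x\in\mathbb R^d$, labels are $y\in\{-1,1\}$, and $z=yx$. A weight vector has error $\mathrm{Err}(w)=\Pr[w\cdot z\le0]$. Its excess error is $\mathcal E(w)=\mathrm{Err}(w)-\mathrm{Err}$, where $\mathrm{Err}=\min_w\mathrm{Err}(w)$.

### 2.1 Support Vector Machines

After $t$ labels, the SVM with penalty $\lambda>0$ is
$$w_t=\arg\min_w\ \frac\lambda2|w|^2+\sum_{i\le t}(1-w\cdot z_i)_+ .$$
Since $(1-u)_+=1-u+(u-1)_+$, it is the unique solution of
$$S_t\in\partial R_t(w_t),\qquad S_t=\sum_{i\le t}z_i,\qquad R_t(w)=\frac\lambda2|w|^2+\sum_{i\le t}(w\cdot z_i-1)_+ .\tag{1}$$

### 2.2 Uncertainty Sampling

The algorithm labels $k$ random seed points from an i.i.d. pool. For each $t\ge k$, it then labels the remaining pool point that minimizes $|w_t\cdot x|$ and retrains on all labels. This is Algorithm 1 of Mussmann & Liang (2018a) with an SVM as the learner.

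### 2.3 Data Efficiency

Let $n_{\rm active}(\epsilon)$ and $n_{\rm passive}(\epsilon)$ be the largest budgets at which uncertainty sampling and random sampling have expected error at least $\epsilon$. The data efficiency is $\mathrm{DE}(\epsilon)=n_{\rm passive}(\epsilon)/n_{\rm active}(\epsilon)$.

### 2.4 The Two-Cluster Distribution

Our sharp results concern the synthetic example of Mussmann & Liang (2018a):
$$y\sim\mathrm{Uniform}\{-1,1\},\qquad x\sim\mathcal N(y\mu e,I_d),$$
where $e$ is a unit vector, $\mu>0$ and $d\ge2$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Then $\mathrm{Err}=\Phi(-\mu)$. For $r>0$ and $\theta\perp e$,
$$\mathcal E\big(r(e+\theta)\big)=\tfrac12\mu\varphi(\mu)|\theta|^2+O(|\theta|^4).\tag{2}$$

## 3 Theoretical Analysis

### 3.1 Infinite-Pool Variant of Uncertainty Sampling

Except in Theorem 3.3, we use the two-cluster distribution, take $\lambda\ge1$, and idealize the pool as infinite. This means that query $t+1$ is drawn from the data distribution conditioned on $w_t\cdot x=0$. Hence
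$$z_i=P_i(\mu e+g_i),$$
where the $g_i$ are independent standard Gaussian vectors. For a seed point, $P_i$ is the identity. For a query, it is the orthogonal projection onto $w_{i-1}^\perp$. The weights almost surely never vanish, because $w_t\cdot S_{t+1}=w_t\cdot S_t>0$.

### 3.2 Sketch of Main Result

This subsection is heuristic. Write $w_t=r_t(e+\theta_t)$. A new query lies inside the margin, so in (1) it changes $S_t$ but leaves $R_t$ locally unchanged. If $R_t$ has curvature $H$ in the directions orthogonal to $e$, then
$$\theta_{t+1}\approx\theta_t+\frac{1}{rH}(\text{noise}-\mu\theta_t),\qquad\text{so}\qquad|\theta_t|^2\approx\frac1{rH}.$$

A query made at angle $|\theta|$ reaches the margin only when $r\approx1/|\theta|$. If $|\theta_t|\approx t^{-p}$, the number of such queries is $N\approx r^{1/p}$, and $H\approx N$. The $e$-coordinate of (1) reads $\sum_t|\theta_t|^2\approx N/r$. At time $n$ we therefore have
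$$n^{2p}\approx rN,\qquad n^{1-2p}\approx N/r .$$
These give $N\approx\sqrt n$, $p=1/3$ and $r\approx n^{1/6}$.

Keeping the ridge term in this calculation gives $|\theta_n|^2\approx1/I_\lambda(n)$, where for $\lambda>1$ we define
$$I_\lambda(t)=\begin{cases}t^{1/2},&0<t\le\lambda^{5/2},\\ (t/\lambda)^{5/6},&\lambda^{5/2}\le t\le\lambda^4,\\ \big(t\,I_\lambda(\sqrt t)\big)^{1/2},&t\ge\lambda^4.\end{cases}\tag{3}$$
The last line takes the square root of the ratio $I_\lambda(t)/t^{2/3}$ each time $t$ is squared. Consequently
$$\lambda^{-5/12}\,t^{2/3}\le I_\lambda(t)\le t^{2/3}\qquad(t\ge1).\tag{4}$$

The proof must show that old queries supply curvature in every direction. It must also show that the losses in these approximations do not compound as early queries determine later ones.

### 3.3 Notation

Write $v^\perp=v-(e\cdot v)e$ and $M[\Delta]=\Delta^\top M\Delta$. Put
$$r_t=e\cdot w_t,\qquad\theta_t=w_t^\perp/r_t,\qquad s_i=|P_ie|,\qquad A_{m,t}=\sum_{m<i\le t}s_i^2 .$$
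For a query,
$$(P_ie)^\perp=-\frac{\theta_{i-1}}{1+|\theta_{i-1}|^2},\qquad s_i^2=\frac{|\theta_{i-1}|^2}{1+|\theta_{i-1}|^2}.\tag{5}$$

Let $f_i(w)=\mathbb E[(w\cdot z_i-1)_+\mid g_1,\dots,g_{i-1}]$. The smoothed Hessian of $R_t$ is
$$M_t(w)=\lambda I+\sum_{i\le t}\nabla^2f_i(w).$$
When $r_t>0$, the *gain matrix* $G_t$ is the $e^\perp\times e^\perp$ block of $r_t^{-1}M_t(r_te)^{-1}$. We also set
$$h_t=1/\|G_t\|_{\rm op},\qquad\nu_t=r_t\,M_t(r_te)[e].$$
Near $re$ we use the norm $\|\Delta\|_r^2=(e\cdot\Delta)^2/(1+r)^2+|\Delta^\perp|^2$, with dual norm $\|\cdot\|_{r*}$.

We need two functions of subpolynomial growth:
$$L(x)=\exp\sqrt{\lceil\log_2x\rceil},\qquad W(x)=\exp\big((\log x)^{0.95}\big),$$
with $W(x)=1$ for $x<1$. Constants $c,C$ may depend on $d$ and $\mu$. Local statements are made at a sufficiently large *scale* $b$. There we write $L=L(b)$, and $X\lesssim Y$ means $X\le L^CY$. We set $\delta=L^{-C_1}$ for a sufficiently large constant $C_1$, and $o(1)$ refers to $b\to\infty$.

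An index $i$ is *exposed at radius $r$* if $rs_i\ge L^{-2}$. Let $J_m(r)$ count the exposed indices $i\le m$. The pair $(m,r)$ is *$b$-balanced* if
$$m\le b^3,\qquad 0<r\le b^{1/4},\qquad\lambda+J_m(r)\le\frac{b^{1.001}}r,\qquad M_m(re)\succeq\frac{b^{0.999}}r\|\cdot\|_r^2 .$$

### 3.4 Assumptions

Each theorem uses one of the following.

**Assumption 1 (Small seed).** $k\ge k_0$ and $\lambda\ge k^2$, where $k_0$ is a sufficiently large constant depending on $d$ and $\mu$.

**Assumption 2 (Large seed).** $k^{1+\gamma}\le n\le k^{2-\gamma}$ for a fixed $\gamma>0$.

**Assumption 3 (General distribution).** We have $1\le|x|\le B$. There are a unit vector $e$ and constants $c,C>0$ such that, for all $w\ne0$ and $0\le s\le B$,
$$|\mathbb E[y\mid x]|\le C|e\cdot x|,\qquad\mathcal E(w)\ge c\,\big|w/|w|-e\big|^2,\qquad\Pr[|e\cdot x|\le s]\ge cs .$$

Assumption 3 covers well-specified logistic models with a bias coordinate, bounded support, and a density bounded below near some point of the decision boundary.

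### 3.5 Proofs

#### 3.5.1 Local Lemmas in Terms of the Gain

The next two lemmas hold on an event $\Omega_b$ of probability at least $1-e^{-L}$. It is defined in Appendix A.2 and depends on $b$ only through $\lceil\log_2b\rceil$.

**Lemma 3.1 (Angular motion).** Suppose $m\ge k$, $(m,r_m)$ is $b$-balanced, and $|\theta_m|\le b^{-0.495}$. Define
$$\tilde\theta_m=\theta_m,\qquad\tilde\theta_t=(I-\mu G_m)\tilde\theta_{t-1}+G_mg_t^\perp .$$
The following hold in the *window* $m\le t\le m+b^{1.02}$.

1. $|\theta_t-\tilde\theta_t|\le b^{-0.6}$, $\ |r_t/r_m-1|\le b^{-0.1}$, and $h_t=(1+o(1))h_m$.
2. $|\theta_t|\le|\theta_m|+2Lh_m^{-1/2}$. The first term can be dropped if $t-m\ge b^{1.01}$.
3. Let $v$ be a unit top eigenvector of $G_m$. Each of $v\cdot\theta_t\ge h_m^{-1/2}$ and $v\cdot\theta_t\le-h_m^{-1/2}$ holds for at least a constant fraction of the window.

**Lemma 3.2 (Radial motion).** Suppose $k\le m<t\le b^4$ and $(m,r_m)$ is $b$-balanced. Suppose also that $|r_i/r_m-1|\le\delta$ and $|\theta_i|\le b^{-0.49}$ for $m\le i\le t$. Then $G_t$ and $G_m$ agree within a factor $1+o(1)$ as quadratic forms. If in addition
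$$\nu_m\ge b^{0.4},\qquad\frac{J_m(r_m)}{1+r_m}\le b^{0.1}\nu_m,\qquad|r_t/r_m-1|\ge\delta/2,$$
then $r_t>r_m$ and $A_{m,t}\gtrsim\nu_m$.

#### 3.5.2 Calculations for the Two Algorithms

**Lemma 3.3 (Random sampling).** Let $r>0$ be the unique solution of $\lambda r/n=\mu\Phi(\kappa)-\varphi(\kappa)$, where $\kappa=1/r-\mu$. Uniformly in $\lambda\ge1$, the SVM trained on $n$ random labels satisfies
$$\mathbb E\,\mathcal E(w_n)=(1+o(1))\frac{(d-1)\varphi(\mu)}{2\mu\,\Phi(\kappa)\,n}=\Theta(1/n).$$

**Lemma 3.4 (Uncertainty sampling).** Under Assumption 1, the event $\Omega=\bigcap_{b\ge\mu k/4}\Omega_b$ has probability at least $1-e^{-L(k)/2}$. On $\Omega$, for every $n\ge k^2/2$, the pair $(n,r_n)$ is $b_n$-balanced for some $b_n$, and
$$W(n)^{-1}\le\frac{b_n}{I_\lambda(n)}\le W(n),\qquad W(n)^{-2}\le\frac{h_n}{I_\lambda(n)}\le W(n)^2,\qquad|\theta_n|\le L(b_n)^2h_n^{-1/2}.$$

#### 3.5.3 Results

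**Theorem 3.1 (Learning curve).** Under Assumption 1, for every $n\ge k^2$, with probability at least $1-e^{-L(k)/2}-1/W(n)$,
$$\frac{W(n)^{-11}}{I_\lambda(n)}\le\mathcal E(w_n)\le\frac{W(n)^{3}}{I_\lambda(n)} .$$
On $\Omega$, the upper bound holds for all $n\ge k^2$ simultaneously.

For fixed $k$ and $\lambda$, both bounds are $n^{-2/3+o(1)}$ by (4). The lower bound passes to the expectation, so Lemma 3.3 gives
$$\mathrm{DE}(\epsilon)\le(\epsilon-\mathrm{Err})^{1/2-o(1)}\qquad\text{as }\epsilon\downarrow\mathrm{Err}.$$

Increasing the penalty with the budget does not help. Let $\lambda=n^{\ell+o(1)}$ and $\exp((\log\log n)^3)\le k\le\min(\lambda,n)^{1/2}$. Then $\Pr[\Omega^c]=o(1/n)$, and the theorem gives $\mathbb E\,\mathcal E(w_n)=n^{-\alpha(\ell)+o(1)}$, where
$$\alpha(\ell)=\begin{cases}1/2,&\ell\ge2/5,\\ 5(1-\ell)/6,&1/4\le\ell\le2/5,\\ 1/2+\alpha(2\ell)/4,&0\le\ell\le1/4.\end{cases}$$
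This function has flat steps at heights $1/2,\ 5/8,\ 21/32,\dots$, which accumulate at $\alpha(0)=2/3$.

**Theorem 3.2 (Plateau).** Under Assumption 2, uniformly in $\lambda\ge1$ as $k\to\infty$,
$$\mathbb E\,\mathcal E(w_n)=\big(\tfrac12+o(1)\big)\,\mathbb E\,\mathcal E(w_k).$$

When $\lambda=o(k)$, Lemma 3.3 shows that all $n-k$ queries together are asymptotically worth $k$ random labels, whatever the value of $\mathrm{Err}$. The theorem covers $k=n^\rho$ for $1/2<\rho<1$, which meets the seed assumption of Mussmann & Liang (2018a).

**Theorem 3.3 (Finite pools).** Under Assumption 3, fix any $\lambda>0$ and $k\ge1$. Run the algorithm of Section 2.2 on a pool of at least $n^{3/2}$ points. There is $c>0$, independent of $n$ and the pool size, such that for all large $n$,
$$\sum_{t=k}^n\mathbb E\,\mathcal E(w_t)\ge c\,n^{1/5}.$$

For a learning curve of order $1/t$, this sum would be $O(\log n)$.

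## 4 Discussion and Related Work

The closest work is Mussmann & Liang (2018b), from which we take the view of retraining as preconditioned stochastic gradient descent. They consider smooth losses that are linear near zero and sample in a band of fixed width. They prove convergence to stationary points of a smoothed zero-one loss. Our task is to determine the preconditioner that the queries themselves create.

Other ingredients are classical. Equation (1) has the form of dual averaging (Nesterov, 2009), and the link between step size and variance in stochastic approximation goes back to Chung (1954). Lemma 3.3 is an instance of the SVM asymptotics of Koo et al. (2008), proved here to obtain expectations and uniformity in $\lambda$. For very large $\lambda$, the algorithm becomes the Hebbian rule with orthogonal queries of Kinzel & Ruján (1990). Dasgupta et al. (2005) showed that such perceptron steps converge slowly even without noise. The first line of (3) is a noisy analogue of that effect. To our knowledge, the rest of (3), the exponent $2/3$ and the plateau are new.

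Raj & Bach (2022) and Liu & Li (2023) analyze uncertainty sampling with gradient updates. Balcan et al. (2007) and Wang & Singh (2016) obtain fast rates with scheduled sampling bands. Tifrea et al. (2023), Cui & Lu (2026) and Cui et al. (2026) find drawbacks of small-margin selection in high dimension. Here the dimension is fixed and the loss is in the exponent.

Our results have limits. The exact exponent is proved only for the two-cluster distribution, an infinite pool and $\lambda\ge k^2$. For fixed $k$, the upper bound holds with high probability, and we do not prove it in expectation. We expect the exponent $2/3$ for every fixed $\lambda$, whereas Theorem 3.3 gives only an averaged lower bound with exponent $4/5$. The constant $k_0$ in our proof is far too large for numerical use. In particular, the results do not conflict with the gains reported for SVMs at small budgets.

## References

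- Balcan, M.-F., Broder, A., and Zhang, T. Margin based active learning. *COLT*, 2007.
- Campbell, C., Cristianini, N., and Smola, A. Query learning with large margin classifiers. *ICML*, 2000.
- Chung, K. L. On a stochastic approximation method. *Annals of Mathematical Statistics*, 1954.
- Cui, H. and Lu, Y. M. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.
- Cui, H., Mignacco, F., and Mori, F. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.
- Dasgupta, S., Kalai, A., and Monteleoni, C. Analysis of perceptron-based active learning. *COLT*, 2005.
- Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Kinzel, W. and Ruján, P. Improving a network generalization ability by selecting examples. *Europhysics Letters*, 1990.
- Koo, J.-Y., Lee, Y., Kim, Y., and Park, C. A Bahadur representation of the linear support vector machine. *JMLR*, 2008.
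- Liu, S. and Li, X. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.
- Mussmann, S. and Liang, P. On the relationship between data efficiency and error for uncertainty sampling. *ICML*, 2018a.
- Mussmann, S. and Liang, P. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018b.
- Nesterov, Y. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.
- Raj, A. and Bach, F. Convergence of uncertainty sampling for active learning. *ICML*, 2022.
- Schohn, G. and Cohn, D. Less is more: Active learning with support vector machines. *ICML*, 2000.
- Tifrea, A., Clarysse, J., and Yang, F. Margin-based sampling in high dimensions: When being active is less efficient than staying passive. *ICML*, 2023.
- Tong, S. and Koller, D. Support vector machine active learning with applications to text classification. *JMLR*, 2001.
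- Wang, Y. and Singh, A. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. *AAAI*, 2016.

## Appendix

### A.1 The Smoothed Loss

Let $\mathbb B_r=\{w:\|w-re\|_r\le2\delta\}$. Fix $i$ and write
$$P=P_i,\qquad q=|Pw|,\qquad p=Pw/q,\qquad\psi=1/q-\mu\,e\cdot p .$$
Decompose $P\Delta=\beta_\Delta Pw+\Delta'$ with $\Delta'\perp Pw$. The Hessian of $f_i$ is the density of $w\cdot z_i$ at $1$, times the conditional second moment of $z_i$ given $w\cdot z_i=1$. Thus
$$\nabla^2f_i(w)[\Delta]=\frac{\varphi(\psi)}q\Big((\beta_\Delta+\mu\,e\cdot\Delta')^2+|\Delta'|^2\Big),\tag{6}$$
with value $0$ when $q=0$. The expression in parentheses is within constant factors of $\beta_\Delta^2+|\Delta'|^2$.

**Lemma A.1.** Let $w,\hat w\in\mathbb B_r$.

(a) If $i$ is not exposed at $r$, then $\nabla^2f_i(w)\preceq e^{-L}I$. If also $|g_i|\le L$, then $|w\cdot z_i|\le1/2$.

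(b) If $i$ is exposed, then $\nabla^2f_i(w)[\Delta]\lesssim\|\Delta\|_r^2$ and
$$\nabla^2f_i(\hat w)\preceq\exp\big(L^C\|\hat w-w\|_r\big)\,\nabla^2f_i(w),$$
with $C$ independent of $C_1$.

(c) If $c\le rs_i\lesssim1$, then $\nabla^2f_i(re)[\Delta]\gtrsim|P_i\Delta|^2$.

*Proof.* For every $\Delta$ we have $|P\Delta|\le(rs_i+2)\|\Delta\|_r$. In case (a) this gives $q\le2L^{-2}$, and both claims follow.

In case (b), $q$ is within a factor $2$ of $rs_i$. Hence $1/q\lesssim1$, $|\psi|\lesssim1$ and $|\beta_\Delta|\lesssim\|\Delta\|_r$. Since $r\ge L^{-2}$,
$$|\Delta'|\le\Big|\Delta-\frac{e\cdot\Delta}{e\cdot w}\,w\Big|\lesssim\|\Delta\|_r .$$
This proves the first claim. Differentiating in $w$ along a direction $u$ gives
$$\dot q=\beta_uq,\qquad\dot p=\frac{u'}q,\qquad\dot\beta_\Delta=\frac{\Delta'\cdot u'}{q^2}-\beta_\Delta\beta_u,\qquad\dot\Delta'=-\frac{\Delta'\cdot u'}q\,p-\beta_\Delta u' .$$
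So the logarithmic derivative of (6) is $\lesssim\|u\|_r$ in absolute value. Integrating along the segment proves the second claim.

Part (c) follows from (6) and $|P\Delta|^2=\beta_\Delta^2q^2+|\Delta'|^2$. ∎

We choose $C_1$ large enough that Lemma A.1 has the following consequence.

> **Stability.** If $m\le t\le b^4$ and no index in $(m,t]$ is exposed at $r$, then $M_t(w)$ and $M_m(re)$ agree within a factor $1+o(1)$ for all $w\in\mathbb B_r$.

### A.2 Concentration

To define $\Omega_b$, round $b$ up to a power of two. The event consists of three groups of statements. In each group we take a union of polynomially many events, each of probability at most $e^{-cL^2}$.

**Gaussian sums.** For all $0\le m<t\le b^4$,
$$|g_t|\le L,\qquad\Big|\sum_{m<i\le t}g_i\Big|\le L\sqrt{t-m},$$
$$\Big|S_t-S_m-\sum_{m<i\le t}(\mu P_ie+g_i^\perp)\Big|\le L\big(1+\sqrt{A_{m,t}}\big).\tag{7}$$
The vector in (7) is a martingale whose increments are conditionally Gaussian with covariance at most $s_i^2I$. The bound follows from the exponential supermartingale and a union over $\lceil A_{m,t}\rceil$. Its $e$-coordinate gives
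$$\tfrac12\mu A_{m,t}-CL^2\le e\cdot(S_t-S_m)\le2\mu A_{m,t}+CL^2 .\tag{8}$$

**Subgradients.** For all $m\le b^4$, $0<r\le b$, $w,\hat w\in\mathbb B_r$, $\xi\in\partial R_m(w)$ and $\hat\xi\in\partial R_m(\hat w)$,
$$\|\hat\xi-\xi-\bar M(\hat w-w)\|_{r*}\lesssim1+\sqrt{J_m(r)\,\|\hat w-w\|_r},\tag{9}$$
where $\bar M$ is the average of $M_m$ on the segment from $w$ to $\hat w$.

To prove this, note that the ridge terms cancel and that unexposed indices are negligible by Lemma A.1(a). We may therefore assume $r\ge L^{-2}$. Fix $r,w,\hat w$, and for exposed $i$ put
$$X_i=z_i\big(\mathbf 1[\hat w\cdot z_i>1]-\mathbf 1[w\cdot z_i>1]\big).$$
Its conditional mean is $\nabla f_i(\hat w)-\nabla f_i(w)$. Truncating to $|g_i|\le L$ changes that mean negligibly.

If the truncated $X_i$ is nonzero, some point of $\mathbb B_r$ has inner product $1$ with $z_i$. This forces $\|z_i\|_{r*}\lesssim1$, and then $|w\cdot z_i-1|\lesssim\|\hat w-w\|_r$. The conditional density of $w\cdot z_i$ is at most $1/q\lesssim1$. So, in the dual norm, the increments are $\lesssim1$ and have conditional second moments $\lesssim\|\hat w-w\|_r$.

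Freedman's (1975) inequality states that a martingale with increments bounded by $D$ exceeds $u$, while its predictable variance is at most $V$, with probability at most $\exp(-u^2/(2V+2Du))$. Applying it to each scaled coordinate, with a union over the value of $J_m(r)$, gives (9) for fixed $r,w,\hat w$.

Now take a net of mesh $b^{-C}$ in $(r,w,\hat w)$, rounding $r$ downward. By the same density bound and inequality, at every net point only $\lesssim1$ indices have $|w\cdot z_i-1|\le b^{-5}$. Moving off the net, or choosing a different subgradient, changes the indicators only for those indices, and each has $\|z_i\|_{r*}\lesssim1$. The conditional means change negligibly. This proves (9) uniformly.

**Autoregressions.** Consider each $m\le b^3$ with $r_m>0$ and $b^{-1.003}I\preceq G_m\preceq b^{-0.998}I$. This includes every balanced time, because a diagonal block of $M^{-1}$ dominates the inverse of the corresponding block of $M$. Given the past,
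$$Y_t=\sum_{m<i\le t}(I-\mu G_m)^{t-i}G_mg_i^\perp$$
is Gaussian with covariance at most $G_m/\mu$. We require $|Y_t|\le Lh_m^{-1/2}$ for all $t\le b^4$.

Let $D=\lceil Lh_m\rceil$, and let $Z_t$ be the part of $v\cdot Y_t$ that comes from the last $D$ terms, where $v$ is a unit top eigenvector of $G_m$. For $t\ge m+D$, these variables are i.i.d. centered Gaussians along each residue class modulo $D$, with variance at least $1/(3\mu h_m)$. We require that $Z_t\ge2h_m^{-1/2}$ and $Z_t\le-2h_m^{-1/2}$ each hold for a constant fraction of $[m,m+\tau]$, for every integer $\tau\in[b^{1.01},b^{1.02}]$. Each residue class contains at least $b^{0.005}$ of these times, so Hoeffding's inequality gives the required probability.

### A.3 Inverting the Optimality Condition

**Lemma A.2.** Work on $\Omega_b$. Let $(m,r)$ be $b$-balanced and $M=M_m(re)$. Let $w=r(e+\theta)$ with $\theta\perp e$ and $|\theta|\le b^{-0.49}$. Let $\xi\in\partial R_m(w)$ and $\|\zeta\|_{r*}\le b^{0.54}$. Then the solution of $\xi+\zeta\in\partial R_m(\hat w)$ lies in $\mathbb B_r$ and has the form $\hat w=\hat r(e+\hat\theta)$, with
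$$|\hat r/r-1|\le2b^{-0.2},\qquad\hat\theta=\theta+r^{-1}(M^{-1}\zeta)^\perp+O(b^{-0.64}).$$

*Proof.* Replace $\zeta$ by $u\zeta$ for $u\in[0,1]$. By strong convexity, $\Delta=\hat w-w$ is continuous in $u$ and starts at $0$.

Suppose $\|\Delta\|_r\le rb^{-0.45}$. Then the segment from $w$ to $\hat w$ lies within $2b^{-0.2}$ of $re$. Since $J_m(r)\|\Delta\|_r\le b^{0.551}$, Lemma A.1 and (9) give
$$\|M\Delta-u\zeta\|_{r*}\lesssim1+b^{0.276}+b^{-0.2}b^{0.551}.$$
The lower bound on $M$ then yields
$$\|\Delta-uM^{-1}\zeta\|_r\le rb^{-0.64},\qquad\|M^{-1}\zeta\|_r\le rb^{-0.459}.$$
So $\|\Delta\|_r<rb^{-0.45}$ strictly, and the supposition persists up to $u=1$.

Finally, $|\hat r/r-1|\le(1+r)b^{-0.45}\le2b^{-0.2}$. Dividing $\hat w^\perp$ by $\hat r$ instead of $r$ therefore costs $O(b^{-0.65})$. ∎

### A.4 Local Dynamics

*Proof of Lemma 3.1.* Write $r=r_m$ and $G=G_m$. We use induction on $t$, assuming $r_i>0$ and $|\theta_i|\le b^{-0.49}$ for $m\le i<t$. Then $A_{m,t}\le b^{0.04}$. By (5), (7) and (8), the vector $\zeta=S_t-S_m$ satisfies
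$$(1+r)|e\cdot\zeta|\lesssim b^{0.29},\qquad\zeta^\perp=\sum_{m<i\le t}(g_i^\perp-\mu\theta_{i-1})+O(b^{0.03}),\qquad|\zeta^\perp|\lesssim b^{0.53}.$$

Apply Lemma A.2 with $\xi=S_m$. The new indices have $rs_i\le b^{-0.24}$, so they are not exposed. By Lemma A.1(a), $R_t=R_m$ near $\hat w$, and hence $\hat w=w_t$. This gives the bound on $r_t$, and stability gives the bound on $h_t$. We also obtain
$$\theta_t=\theta_m+G\sum_{m<i\le t}(g_i^\perp-\mu\theta_{i-1})+E_t,\qquad E_t=O(b^{-0.64}).$$
Subtracting the recursion for $\tilde\theta$ and solving,
$$\theta_t-\tilde\theta_t=E_t-\sum_{m\le i<t}\mu G(I-\mu G)^{t-1-i}E_i .$$
In an eigenbasis of $G$, the coefficients in the sum are nonnegative and add to at most $1$. So the difference is $O(b^{-0.64})$.

Now $\tilde\theta_t=(I-\mu G)^{t-m}\theta_m+Y_t$. The bound on $Y_t$ gives part 2, which closes the induction. For $t\ge m+D$ we have $|v\cdot\tilde\theta_t-Z_t|\le e^{-\mu L}$, and part 3 follows. ∎

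*Proof of Lemma 3.2.* The indices in $(m,t]$ are not exposed at $r=r_m$, so the first claim follows from stability. For the same reason, $S_t\in\partial R_m(w_t)$.

Put $j=J_m(r)/(1+r)$. Take the $e$-coordinate of (9), and use Lemma A.1(b) and $|(w_t-w_m)^\perp|\le3b^{-0.24}$ to bound the cross term. This gives
$$\Big|e\cdot(S_t-S_m)-(1+o(1))\,\nu_m\,(r_t/r-1)\Big|\lesssim1+\sqrt j+jb^{-0.24}\le b^{-0.1}\nu_m .$$
The main term has absolute value at least $\delta\nu_m/3$. By (8) it must be positive, and $A_{m,t}\gtrsim\nu_m$. ∎

### A.5 Random Sampling and the Plateau

*Proof of Lemma 3.3.* We have $\mu\Phi(\kappa)-\varphi(\kappa)=\mathbb E[(e\cdot z)\mathbf 1[r\,e\cdot z\le1]]$. As $r$ increases, this decreases from $\mu$ to a negative limit. So the root is unique and is bounded above uniformly in $\lambda$ and $n$. By (6),
$$M_n(re)[\Delta]=\lambda|\Delta|^2+\frac{n\varphi(\kappa)}r\Big(\frac{(e\cdot\Delta)^2}{r^2}+|\Delta^\perp|^2\Big).\tag{10}$$
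Since $\lambda r+n\varphi(\kappa)=n\mu\Phi(\kappa)=\Theta(n)$, the pair $(n,r)$ is $n$-balanced. The $e^\perp$ block of $r^{-1}M_n(re)^{-1}$ is $G=I/(n\mu\Phi(\kappa))$.

Apply Lemma A.2 at $w=re$ with
$$\zeta=\sum_{i\le n}z_i\mathbf 1[r\,e\cdot z_i\le1]-\lambda re,\qquad\xi=S_n-\zeta .$$
The vector $\zeta$ is a centered sum of i.i.d. sub-Gaussian terms. So, outside an event of probability $O(e^{-L(n)})$, we have $|\zeta|\lesssim\sqrt n$ and $\theta_n=G\zeta^\perp+O(n^{-0.64})$.

Since $\mathbb E|\zeta^\perp|^2=(d-1)n\Phi(\kappa)$, we get $\mathbb E|G\zeta^\perp|^2=\operatorname{tr}G/\mu$. The exceptional event contributes $o(1/n)$, by boundedness of $\mathcal E$ and Cauchy–Schwarz. Now use (2). ∎

*Proof of Theorem 3.2.* Take $b=k$, and work on the good event of the preceding proof for the seed, with its matrix $G$. Then $|\theta_k|\lesssim k^{-1/2}$ and $G_k=(1+o(1))G$. By (10) and stability, $\nu_k\ge ck$.

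We claim that $|r_t/r_k-1|<\delta/2$ and $|\theta_t|\le|\theta_k|+CLk^{-1/2}$ for all $t\le n$. While this holds, no query is exposed, every time is $k$-balanced, and $G_t=(1+o(1))G$. Lemma 3.1, started at $\max(k,\,t-\lceil k^{1.01}\rceil)$, extends the bound on $\theta$ to the next time $t$. If $|r_t/r_k-1|$ first reached $\delta/2$ at that time, Lemma 3.2 would give $A_{k,t}\gtrsim k$. But $A_{k,t}\lesssim n/k\le k^{1-\gamma}$. This proves the claim.

Start Lemma 3.1 at $m=n-\lfloor k^{1+\min(\gamma,0.01)}/2\rfloor$. Since $n-m$ exceeds $k$ by a polynomial factor, the initial condition is negligible. The conditional covariance of $\tilde\theta_n$ is
$$\sum_{0\le j<n-m}(I-\mu G_m)^{2j}G_m^2=(1+o(1))\frac G{2\mu}.$$
Its trace is half the value $\operatorname{tr}G/\mu$ found for the seed. The exceptional event again contributes $o(1/k)$, and (2) finishes the proof. ∎

### A.6 The Reference Profile

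Let $T$ be the inverse function of $I_\lambda$, and define
$$N(r)=T(r^2),\qquad H(r)=\max(\lambda,N(r)),\qquad b(r)=rH(r),\qquad a(x)=T(x)/x .$$
By the *slope* of a function we mean its slope on a log-log plot. By (3), $I_\lambda$ has slope $1/2$ up to $\lambda^{5/2}$ and slope in $[5/8,5/6]$ afterward. Together with (4), this gives the following facts.

- The function $a$ has slope $1$ up to $\lambda^{5/4}$ and slope in $[1/5,3/5]$ afterward.
- The slope of $N$ lies in $[12/5,4]$, and that of $b$ lies in $[1,5]$.
- We have $b(r)\ge r^4$, and $\sqrt x\le a(x)\le x$ for $x\ge1$.

We also have the identity
$$a(b(r))=\max\big(\lambda r,\ N(r)/r\big).\tag{11}$$
For $r\le\lambda^{1/4}$, it holds because $N=r^4$, $b=\lambda r$ and $T(b)=b^2$. For $\lambda^{1/4}\le r\le\lambda^{1/2}$, we have $N=r^4$, $b=r^5$ and $T(b)=\lambda r^6$. For $r\ge\lambda^{1/2}$, we have $N\ge\lambda r^2\ge\lambda^2$, and the last line of (3) gives $I_\lambda(N^2)=Nr=b$.

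### A.7 Proof of Lemma 3.4

The bound on $\Pr[\Omega]$ is a sum over dyadic scales. We now argue deterministically on $\Omega$. Put $b_t=b(r_t)$ and $K_t=W(b_t^{2/7})$. Call a time $t\ge k$ *regular* if it satisfies:

- **(R1)** $r_t\ge\frac12\max_{k\le i\le t}r_i>0$ and $t\le b_t^3$.
- **(R2)** $\#\{k\le i<t:|\theta_i|\ge1/x\}\le W(x)N(x)$ for every $x>0$.
- **(R3)** $M_t(r_te)\succeq\big(H(r_t)/W(r_t)\big)\|\cdot\|_{r_t}^2$.
- **(R4)** $|\theta_t|\le L(b_t)^2h_t^{-1/2}$.

We show by induction that every time is regular. The induction closes because $\frac85(0.6)^{0.95}<0.99$. For any fixed $C$ and all large $x$, this gives
$$L(x)^C\,W(x^{0.6})^{8/5}\le W(x).\tag{12}$$

**The seed.** We have $S_k=\mu ke+O(L\sqrt k)$. Since $\lambda\ge k^2$, every seed point is inside the margin of $S_k/\lambda$, so $w_k=S_k/\lambda$. No index is exposed at $r_k$. Thus $b_k$ and $h_k$ are both $(1+o(1))\mu k$, and $|\theta_k|\le CLh_k^{-1/2}$. So time $k$ is regular.

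**Consequences of regularity.** Suppose all times up to $m$ are regular. We drop the subscript $m$ from $r,b,K,h,\nu$.

By (R1), $b\ge\lambda r\ge\mu k/4$. Applying (R2) at $x=L^2r\le b^{2/7}$ gives $J_m(r)\lesssim k+KN(r)$. With (R3), this shows that $(m,r)$ is $b$-balanced and that
$$\max(\lambda r,\ b/K)\le h\lesssim Kb .\tag{13}$$
By (R4), Lemma 3.1 can therefore be started at $m$.

We always have $\nu\ge\lambda r$. For $r\ge1$, (R3) also gives $\nu\ge N(r)/(4Kr)$. So (11) gives the first of the three bounds
$$\nu\ge\frac{a(b)}{4K},\qquad a(b)\le K^{3/5}a(h),\qquad\nu\gtrsim K^{-8/5}a(h).\tag{14}$$
For the other two, suppose first that $b\le\lambda^{5/4}$. Then $b=\lambda r\le h$, $\nu\ge a(b)$ and $a(h)\lesssim Ka(b)$. If instead $b>\lambda^{5/4}$, then also $h\ge\lambda r>\lambda^{5/4}$. In that range $a$ has slope at most $3/5$, and the bounds follow from (13).

Next we bound the accumulated squared angles. By (1) and Lemma A.1(a),
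$$e\cdot S_m\le\lambda r+\sum_{i\le m\text{ exposed}}|e\cdot z_i| .$$
Each term is $\lesssim s_i$. The seeds contribute $\lesssim k\lesssim\lambda r$. Grouping the queries by dyadic values of $s_i$ and using (R2), they contribute $\lesssim KN(r)/r$. By (8) and (11),
$$A_{0,m}\lesssim K\,a(b).\tag{15}$$

To bound the elapsed time, cut $[k,m)$ into consecutive windows of Lemma 3.1. By part 3 of that lemma, a complete window starting at $i$ has length at most $Ch_i$ times its contribution to $A_{0,m}$. By (R1) and (13), $b_i\le32b$ and $h_i\lesssim Kb$. Hence
$$m\lesssim k+b^{1.02}+Kb\,A_{0,m}\lesssim K^2T(b).\tag{16}$$

Finally, define the *epoch* from $m$ to end at the first time $u>m$ with $|r_u/r-1|\ge\delta/2$. Suppose all times up to $u$ are regular. A single step changes the radius by a relative amount $O(b^{-0.1})$, so $|r_u/r-1|\le\delta$. Also $J_m(r)/(1+r)\lesssim Ka(b)$ and $a(b)\ge\sqrt b$. By (R1), (R4) and (14), all the hypotheses of Lemma 3.2 hold. Combining that lemma with (R4) gives
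$$r_u>r,\qquad h_i=(1+o(1))h\ \text{ for }m\le i\le u,\qquad u-m\gtrsim\nu h .\tag{17}$$

**The induction step.** Suppose all times from $k$ to $t-1$ are regular.

*Proof of (R4).* Let $m<t$ be the last time with $m+b_m^{1.01}\le t$, or $m=k$ if there is none. Since $b_{m+1}\le2b_m$, we have $t-m\le b_m^{1.02}$. Lemma 3.1 gives $r_t=(1+o(1))r_m$, $h_t=(1+o(1))h_m$ and $|\theta_t|\le CL(b_m)h_m^{-1/2}$. This implies (R4).

*Proof of (R1).* Lemma 3.1 started at $t-1$ gives $r_t=(1+o(1))r_{t-1}$. So (16) and $T(b)\le b^2$ give $t\le b_t^3$.

Let $m$ maximize $r_i$ over $k\le i<t$. If $r_{t-1}<\frac34r_m$, the epoch from $m$ would end by time $t-1$ with a decrease of the radius. This contradicts (17). Hence $r_t\ge r_m/2$.

*Proof of (R2).* Fix $x$, and let $m<t$ be the last time with $|\theta_m|\ge1/x$. If there is none, the count is zero. By (R4), $h_m\lesssim x^2$. Then (13) gives $b_m\le x^{2.1}$, so $x$ is large and $K_m\le W(x^{0.6})$. By (15) and (14), the count is at most
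$$1+2x^2A_{0,m}\lesssim x^2K_m^{8/5}a(h_m)\lesssim K_m^{8/5}N(x).$$
Now apply (12).

*Proof of (R3).* Let $x=r_t$. If $x\le\lambda^{1/4}$, then $H(x)=\lambda$ and the ridge term suffices. So assume $x>\lambda^{1/4}$, which gives $H(x)=N(x)$ and $x^2\ge k$.

Let $m$ be the first time with $h_m\ge x^2$. We have $m<t$, because $h_{t-1}\ge b_{t-1}^{0.99}\ge x^2$. Since $h_k\le2\mu k$ and $h$ at most doubles in one step, $h_m\le Cx^2$. As before, $b_m\le x^{2.1}$ and $K_m\le W(x^{0.6})$.

Moreover $r_m\le b_m^{1/4}\le x^{0.53}$, so the epoch from $m$ ends by time $t-1$. By (17), its length is $\gtrsim\nu_mh_m\ge b_m^{1.3}$. Cut it into windows. The complete windows cover at least half of it.

By Lemma 3.1(3) and (R4), the epoch contains $\gtrsim\nu_mh_m$ disjoint pairs of times $i,j$ such that
$$|\theta_i-\theta_j|\ge c/x,\qquad c/x\le|\theta_i|,|\theta_j|\lesssim1/x .$$
For any $\Delta$ we have $|P_{i+1}\Delta|\ge\frac12|\Delta^\perp-(e\cdot\Delta)\theta_i|$. Using this for both members of a pair gives
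$$|P_{i+1}\Delta|+|P_{j+1}\Delta|\ge c|e\cdot\Delta|/x,\qquad|\Delta^\perp|\lesssim|P_{i+1}\Delta|+|e\cdot\Delta|/x .$$
So, by Lemma A.1(c), each pair contributes $\gtrsim\|\Delta\|_x^2$ to $M_t(xe)[\Delta]$. By (14), the number of pairs is
$$\gtrsim\nu_mh_m\gtrsim K_m^{-8/5}T(h_m)\ge K_m^{-8/5}N(x).$$
Now (12) gives (R3), and the induction is complete.

**From radius to time.** Let $n\ge k^2/2$. By (16), $n\lesssim K_n^2T(b_n)$. We claim that also $n\gtrsim K_n^{-2}T(b_n)$.

If $r_n\le2r_k$, then $T(b_n)\le Ck^2\le2Cn$. Otherwise, let $m$ be the first time with $r_m\ge r_n/2$. The epoch from $m$ ends by time $n$, and $b_m$ is within a constant factor of $b_n$. So (17), (14) and (13) give $n\gtrsim\nu_mh_m\gtrsim K_n^{-2}T(b_n)$.

In particular $b_n\le n$, and so $L(b_n)^CK_n^2\le W(n)$. Since $T$ has slope at least $1$, the bounds on $b_n$ follow. Those on $h_n$ follow from (13), and the bound on $\theta_n$ is (R4). ∎

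### A.8 Proof of Theorem 3.1

Write $\mathcal I=I_\lambda(n)$ and $W=W(n)$. The upper bound follows from Lemma 3.4 and (2).

For the lower bound, let $\tau=\lfloor\mathcal I/W^3\rfloor$ and $m=n-\tau\ge n/2$. The event
$$\{r_m>0,\ \ \mathcal I/(2W^2)\le h_m\le\mathcal IW^2\}$$
is determined at time $m$ and contains $\Omega$. On it, the variable $v\cdot\tilde\theta_n$ of Lemma 3.1 is conditionally Gaussian with variance
$$h_m^{-2}\sum_{0\le j<\tau}(1-\mu/h_m)^{2j}\ge\frac\tau{2h_m^2}\ge\frac1{4\mathcal IW^7}.$$
Whatever its mean, it has absolute value at most $2\mathcal I^{-1/2}W^{-5}$ with conditional probability at most $CW^{-3/2}\le1/W$.

On $\Omega$, Lemma 3.1 applies at $m$ with $\tau\le b_m^{1.02}$. It gives $|\theta_n-\tilde\theta_n|\le b_m^{-0.6}\le\mathcal I^{-1/2}W^{-5}$. So $|\theta_n|^2\ge W^{-10}/\mathcal I$ with the stated probability, and (2) completes the proof. ∎

### A.9 Proof of Theorem 3.3

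Constants may now depend on $\lambda$, $k$ and the distribution. Let $\vartheta_t=|w_t/|w_t|-e|$, with $\vartheta_t=1$ if $w_t=0$. Define
$$D=1+\mathbb E\sum_{t\le n}(e\cdot x_t)^2+\mathbb E\sum_{t=k}^n\vartheta_t^2 .$$

**The queries are close to the true boundary.** Let $\omega$ be the $n$-th smallest value of $|e\cdot x|$ in the pool. Comparison with uniform order statistics gives $\mathbb E\,\omega^2\le C/n$. At any time $k\le t<n$, one of those $n$ points is still unlabeled. Hence $|e\cdot x_{t+1}|\le2B\vartheta_t+\omega$, and
$$D\le C\Big(1+\sum_{t=k}^n\mathbb E\,\mathcal E(w_t)\Big).$$
It suffices to show $D\ge cn^{1/5}$.

**The sum $S_t$ is rarely large.** By (1), $S_t=\lambda w_t+\sum_i\gamma_iz_i$, where $\gamma_i\in[0,1]$ and $\gamma_i>0$ only if $w_t\cdot z_i\ge1$. If $w_t=0$, then $S_t=0$. Otherwise put $p=S_t\cdot w_t/|w_t|$. Then
$$p|w_t|\ge\lambda|w_t|^2+\sum_i\gamma_i .$$
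So $\lambda|w_t|\le p$ and $\sum_i\gamma_i\le p^2/(4\lambda)$, which gives $|S_t|\le p+Bp^2/(4\lambda)$. Since $p\le|e\cdot S_t|+\vartheta_t|S_t|$,
$$|S_t|\le C\big(1+(e\cdot S_t)^2+\vartheta_t^2|S_t|^2\big).\tag{18}$$

Given the pool and the past, the mean of $z_t$ has norm at most $C|e\cdot x_t|$. The mean of $e\cdot z_t$ has absolute value at most $C(e\cdot x_t)^2$, and its variance is at most $(e\cdot x_t)^2$. By the inequalities of Doob, Cauchy–Schwarz and Markov, with probability at least $3/4$,
$$\max_{t\le n}|e\cdot S_t|\le CD,\qquad\max_{t\le n}|S_t|\le C\sqrt{nD},\qquad\sum_{t=k}^n\vartheta_t^2\le CD .$$
Let $Q=C'D^2$ with $C'$ large. On this event, (18) shows that every $t\in[k,n]$ with $|S_t|>Q$ has $\vartheta_t^2\ge c/|S_t|\ge c'/\sqrt{nD}$. So there are at most $CD^{3/2}\sqrt n$ such times.

**The sum $S_t$ is rarely small.** The function $F(S)=\sqrt{Q^2+|S|^2}$ is convex and $1$-Lipschitz. Its Hessian is at least $(c/Q)I$ on $\{|S|\le Q+B\}$. Since $|z_{t+1}|\ge1$,
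$$\mathbb E[F(S_{t+1})-F(S_t)]\ge\frac cQ\Pr[|S_t|\le Q]-C\,\mathbb E|e\cdot x_{t+1}| .$$
Summing over $t$ and using $\mathbb E|S_n|\le C\sqrt{nD}$ gives
$$\mathbb E\,\#\{t<n:|S_t|\le Q\}\le CQ\sqrt{nD}.$$
So with probability at least $3/4$ there are at most $CD^{5/2}\sqrt n$ such times.

Both counts hold together with positive probability. Therefore $n-k\le CD^{5/2}\sqrt n$, which gives $D\ge cn^{1/5}$. ∎
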